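# Universal Equivariant Networks for Primitive Groups and Their Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Any finite symmetry can be built into a universal network by averaging over the group. For sets, a design with no high-order features is already universal. We ask which other symmetries permit such a saving, and show that among primitive groups, the building blocks of every hierarchy, essentially none does. For a primitive group $G\ne S_n$ of degree $n$, the tensor order needed for universality is $\log|G|/\log n$, up to a factor $O(\log\log n)$. Other hidden representations, tensor products and attention do not remove the obstacle. Every universal design has features of dimension at least $\|G\|^c$, where $\|G\|$ is the order of $G$ with each alternating composition factor $A_m$ counted as $2^{m-1}$. When these factors have bounded degree, the first bound is tight up to a constant factor and the second up to a constant power. We deduce the cost of universality for wreath products of primitive groups, and a necessary condition for all transitive groups: each level of the group's hierarchy must be a set or have small $\|\cdot\|$.

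## 1 Introduction

An equivariant network is assembled from layers that each respect a symmetry of the data. This guarantees invariance, but it may also rule out invariant functions that we wish to learn. A design that rules out none of them is called *universal*. A hidden layer with one unit for each group element is always universal [4], but it is rarely affordable. The practical question is when a much smaller design will do.

Wang, Albooyeh and Ravanbakhsh [1] construct the equivariant linear maps of a hierarchy from those of its levels. To see what is at stake for expressive power, take an $m\times m$ table whose rows may be permuted. If the entries of each row may be permuted independently, the table is a set of sets, and pooling and broadcasting give a universal model. If all rows must be permuted in the same way, the table is a bipartite graph, and universality requires tensors of order proportional to $m$.

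This paper shows that the second behaviour is the rule. Every transitive group decomposes into *primitive* levels. We prove that a primitive level is expensive unless it is small or is the full symmetric group. With bounded alternating composition factors, the best possible design saves only a fixed power over averaging, whatever its depth, number of channels or hidden representations. This is a converse to the hierarchical approach: a transitive symmetry has an efficient universal model only if its levels are sets and small groups.

After reviewing related works in Section 2, we define the models in Section 3. Section 4 gives a general obstruction to universality, followed by our results for primitive groups and for hierarchies. Section 5 applies them to specific structures. The theorems are proved in the appendices and rely on the classification of finite simple groups.

## 2 Related Works

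Universality is known for sets [2], translations [5], and any finite group with a regular hidden layer [4]. For invariant networks with a suitable readout, it is equivalent to separating orbits; see [6].

Known lower bounds mostly concern symmetric and alternating groups. The graphs of Cai, Fürer and Immerman [8] force graph networks to have linear order [9]. Dawar and Wilsenach [10] obtain exponential bounds for circuits symmetric under these groups. Recent works prove Weisfeiler–Leman lower bounds for further structures, including multiplication tables of groups [11, 12].

Our proofs borrow several ideas. Excluding combinations of an intermediate number of parity constraints comes from proof complexity [13, 14]. Random parity systems appear in [15], and Appendix A.2 uses the gadget of [8]. Our description of large primitive groups follows the lines of [16, 17]. What we add is an obstruction that applies to arbitrary hidden representations, and a proof that every large primitive group except $S_n$ contains it.

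**Relation to Maron et al.** Maron, Fetaya, Segol and Lipman [3] ask which groups admit universal networks of low tensor order. They show that $A_n$ needs order at least $(n-2)/2$, and that first-order universality requires the group to be 2-closed. That condition is not sufficient [7]. Both of their arguments exhibit a larger group with the same equivariant layers. Our bounds also apply when no such group exists.

## 3 Preliminaries

Logarithms are in base 2. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 3.1 Group Action

Let $G$ be a group of permutations of a set $X$ with $n\ge2$ elements. A *block* is a nonempty subset whose translates are pairwise equal or disjoint. A transitive group is *primitive* if its only blocks are the singletons and $X$.

For transitive $G$, fix a maximal chain of blocks $B_0\subset\dots\subset B_L=X$. The *level* $G_i$ is the primitive group that the stabilizer of $B_i$ induces on the translates of $B_{i-1}$ inside $B_i$. The group $G$ embeds in $G_1\wr\dots\wr G_L$, where the outer factor is written last. A level is a *set* if it is the full symmetric group on its points.

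The *reduced order* $\|G\|$ is the product of the orders of the composition factors of $G$, with each $A_m$, $m\ge5$, counted as $2^{m-1}$. Let $a$ be the largest such $m$, or $2$ if there is none. Then
$$\|G\|\le|G|\le\|G\|^{\log a}.$$
We also write
$$\beta=\frac{\log|G|}{\log n},\qquad \lambda=1+\log\min\{a,\log n\}.$$
The *base size* $b(G)$ is the length of the shortest tuple in $X$ with trivial stabilizer. Every primitive group satisfies $\beta\le b(G)\le2\beta+24$ [18].

### 3.2 Equivariant Networks

A *feature space* is a finite-dimensional real representation of $G$. A *network* maps $\mathbb R^X$ to the trivial representation $\mathbb R$ through a sequence of layers of two kinds:

1. An equivariant polynomial map of degree at most two between feature spaces.
2. A map $(u,y)\mapsto(u,\sigma(y))$ on $U\oplus\mathbb R^Y$, where $Y$ is a finite $G$-set and a continuous function $\sigma$ is applied entrywise.

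Our lower bounds do not use the continuity of $\sigma$. They therefore cover equivariant MLPs, tensor product layers, gating, norm nonlinearities and softmax attention.

The *size* of a network is the largest dimension of an irreducible constituent of its feature spaces. Depth and channels are free, and the size of an MLP is at most its largest orbit of units. An *MLP of order $k$* is a network whose feature spaces are direct sums of spaces $\mathbb R^{X^i}$ with $i\le k$, whose layers of the first kind are affine, and whose nonlinearities act in these coordinates. This is the model of [3].

A class of networks is *universal* if it approximates every continuous invariant function uniformly on compact sets. Define:

- $s(G)$, the least integer $s\ge n$ such that networks of size at most $s$ are universal;
- $k(G)$, the least $k\ge1$ such that MLPs of order $k$ are universal.

In both classes, networks can be run in parallel, and their outputs form an algebra. By the Stone–Weierstrass theorem, such a class is universal exactly when it separates orbits. A regular hidden orbit gives universality [4], so
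$$s(G)\le n^{k(G)},\qquad s(G)\le\max\{n,|G|\},\qquad k(G)\le\max\{1,b(G)\}.\tag{1}$$
For sets, $k(S_n)=1$ and $s(S_n)=n$ [2].

## 4 Universality for Primitive Groups and Hierarchies

We first give a criterion that forces a network to use large representations. We then state its consequences for a single level and for a hierarchy.

### 4.1 An Obstruction from Abelian Subgroups

Let $E\le G$ be an elementary abelian $p$-group, and put $\zeta=\exp(2\pi i/p)$. A *character* is a homomorphism $\chi:E\to\mathbb F_p$. A vector $v$ has *weight* $\chi$ if $gv=\zeta^{\chi(g)}v$ for all $g\in E$. We say that $\chi$ *occurs* in $U$ if $U\otimes\mathbb C$ has a nonzero vector of weight $\chi$.

Take nonzero vectors $v_1,\dots,v_M\in\mathbb C^X$ of weights $\chi_1,\dots,\chi_M$, and an integer $D\ge1$. For $\gamma\in\mathbb F_p^M$, let $\chi_\gamma=\sum_i\gamma_i\chi_i$, and let $|\gamma|$ be the number of nonzero entries of $\gamma$. Call $\chi_\gamma$ a *middle character* if $D<|\gamma|\le2D$.

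> **Claim 1.** Suppose that
>
> (a) $\chi_\gamma\ne0$ whenever $1\le|\gamma|\le D$;
>
> (b) for some $t^*\in\mathbb F_p^M$, no $g\in G$ satisfies $gv_i=\zeta^{t_i^*}v_i$ for all $i$.
>
> Then there are two inputs in different orbits such that, in every network separating them, a middle character occurs in some feature space.

*Proof.* For $\varepsilon\in\mathbb C^M$ and $t\in\mathbb F_p^M$, put
$$x_t=\operatorname{Re}\sum_i\varepsilon_i\zeta^{t_i}v_i.$$
By (b), the real-linear map $\varepsilon\mapsto gx_0-x_{t^*}$ is nonzero for each $g$. Choose $\varepsilon$ outside the kernels of these finitely many maps. Then $x_0$ and $x_{t^*}$ lie in different orbits.

Consider a network in which no middle character occurs. Call a feature $f$ *tame* if
$$f(x_t)=\sum_{|\gamma|\le D}\zeta^{\gamma\cdot t}u_\gamma\quad\text{for all }t,$$
where each $u_\gamma$ has weight $\chi_\gamma$ and may be zero. The input is tame, since $\bar v_i$ has weight $-\chi_i$. Sums and equivariant affine maps preserve tameness.

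An equivariant bilinear map $B$ sends two tame features to
$$\sum_{\gamma,\gamma'}\zeta^{(\gamma+\gamma')\cdot t}B(u_\gamma,u'_{\gamma'}).$$
Each coefficient has weight $\chi_{\gamma+\gamma'}$, with $|\gamma+\gamma'|\le2D$. It vanishes if $|\gamma+\gamma'|>D$, because no middle character occurs in the target. Hence layers of the first kind preserve tameness.

On the finitely many values arising from the inputs $x_t$, the function $\sigma$ agrees with a polynomial. The entrywise product on $\mathbb R^Y$ is equivariant and bilinear, so layers of the second kind also preserve tameness.

The output is therefore tame. Only the zero character occurs in $\mathbb R$, so by (a) only the term $\gamma=0$ remains. Thus the output does not depend on $t$. ∎

Two observations make the claim easy to use. First, (b) holds whenever $p^M>|G|$, since each $g$ realizes at most one $t^*$. Second, the characters occurring in an irreducible representation are permuted by the normalizer $N_G(E)$, and vectors of distinct weights are independent. Under (a) and (b), it follows that
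$$s(G)\ \ge\ \text{the smallest size of an }N_G(E)\text{-orbit of a middle character}.\tag{2}$$

### 4.2 A Single Level

> **Theorem 4.1.** Every primitive group $G\ne S_n$ of degree $n$ satisfies
> $$\|G\|^{c}\le s(G)\le|G|\qquad\text{and}\qquad\frac{c\,\beta}{\lambda}\le k(G)\le2\beta+24.$$

The proof appears in Appendix A. When $a$ is bounded, the theorem gives
$$s(G)=|G|^{\Theta(1)},\qquad k(G)=\Theta(b(G)).$$
In general $\lambda\le1+\log\log n$. So the tensor order needed for universality is always close to the order at which a hidden layer contains a copy of the entire group. The exception is extreme, since $k(S_n)=1$ while $b(S_n)=n-1$.

### 4.3 Hierarchies and Arbitrary Groups

> **Theorem 4.2.** Let $G$ be transitive with levels $G_1,\dots,G_L$, and put $\widehat G=G_1\wr\dots\wr G_L$.
>
> (a) We have $s(G)\ge\max_i s(G_i)$. Consequently, every level is a set or satisfies $\|G_i\|\le s(G)^C$.
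>
> (b) We have $k(\widehat G)=\max_i k(G_i)$ and $\max_i s(G_i)\le s(\widehat G)\le n\max_i s(G_i)$.

The proof appears in Appendix B. The upper bounds use the pooling and broadcasting of [1]. By part (b), that way of combining levels loses nothing in tensor order and at most a factor $n$ in size.

Consider a family of iterated wreath products of primitive groups, in which the levels other than sets have bounded $a$. The two theorems characterize when such a family is efficient:

- It has universal MLPs of bounded order if and only if those levels have bounded base size.
- It has universal networks of size polynomial in $n$ if and only if those levels have order polynomial in $n$.

Our last result needs neither transitivity nor a bound on $a$. It is also proved in Appendix B.

> **Theorem 4.3.** For every permutation group $G$, each composition factor that is not an alternating group has order at most $s(G)^C$.

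## 5 Application: Relational and Algebraic Structures

**Example 1 (Hypergraphs and Exchangeable Tensors).** Let $S_m$ act on $j$-element subsets, with $2\le j\le\sqrt m$. Then $k(G)=\Theta(m/j)$, where the order counts hyperedge indices. For exchangeable tensors [23], the group $S_m^r$ acts on $[m]^r$ with $r\ge2$. Claim 3 below gives $k(G)=\Theta(m)$ and $s(G)\ge2^{cmr}$. The nested structure $S_m\wr\dots\wr S_m$ on the same points has $k=1$.

**Example 2 (Boolean Functions up to Affine Equivalence).** Let $G=\mathrm{AGL}_d(2)$ act on $n=2^d$ points. This is the symmetry of Reed–Muller codes. Theorem 4.1 gives $k(G)=\Theta(\log n)$ and $s(G)=n^{\Theta(\log n)}$. The group is the full automorphism group of the relation $x+y+z+w=0$, so no larger group shares its layers of order two.

**Example 3 (Subspaces and Matrices).** For $\mathrm{PGL}_d(q)$ acting on $j$-dimensional subspaces, $j\le d/2$, we get $k(G)=\Theta(d/j)$. For $u\times v$ matrices over $\mathbb F_q$ with $u\le v$, under translations and invertible row and column operations, we get $k(G)=\Theta(v/u)$. The constants do not depend on $q$.

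## Conclusion

We have determined the tensor order needed for universality, up to a factor $O(\log\log n)$, for all primitive groups and their iterated wreath products. We have also bounded the size of universal networks with arbitrary hidden representations.

Some gaps remain. With large alternating composition factors, our bounds differ by a factor $O(\lambda)$ in order and $O(\log a)$ in the exponent of size. The constants are too weak to identify the groups with $k(G)=1$ exactly. For proper subgroups of wreath products, our conditions are only necessary. Models that break symmetry internally, for example with random features, are outside the scope of the lower bounds.

## Broader Impact

These results are theoretical and concern worst-case inputs. They may help designers recognize when a small, universal, layerwise equivariant model cannot exist. They do not predict accuracy on a particular dataset.

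## References

1. R. Wang, M. Albooyeh, S. Ravanbakhsh. Equivariant maps for hierarchical structures. arXiv:2006.03627.
2. M. Zaheer et al. Deep sets. NeurIPS, 2017.
3. H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. ICML, 2019.
4. S. Ravanbakhsh. Universal equivariant multilayer perceptrons. ICML, 2020.
5. D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constr. Approx.*, 2022.
6. M. Pacini, M. Petrache, B. Lepri, S. Trivedi, R. Walters. On universality of deep equivariant networks. arXiv:2510.15814.
7. A 2-closed permutation group with nonuniversal first-order invariant networks. arXiv:2612.49868.
8. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
9. F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.
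10. A. Dawar, G. Wilsenach. Symmetric arithmetic circuits, ICALP, 2020; Lower bounds for symmetric circuits for the determinant, ITCS, 2022.
11. A tight dimension bound for counting Weisfeiler–Leman on finite groups. arXiv:2612.27922.
12. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711.
13. E. Ben-Sasson, A. Wigderson. Short proofs are narrow—resolution made simple. *J. ACM*, 2001.
14. S. Buss, D. Grigoriev, R. Impagliazzo, T. Pitassi. Linear gaps between degrees for the polynomial calculus modulo distinct primes. *JCSS*, 2001.
15. Y. Gurevich, S. Shelah. On finite rigid structures. *J. Symbolic Logic*, 1996.
16. P. Cameron. Finite permutation groups and finite simple groups. *Bull. London Math. Soc.*, 1981.
17. M. Liebeck, A. Shalev. Bases of primitive linear groups, *J. Algebra*, 2002; A. Jaikin-Zapirain, L. Pyber. Random generation of finite and profinite groups and group enumeration, *Ann. of Math.*, 2011.
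18. Z. Halasi, M. Liebeck, A. Maróti. Base sizes of primitive groups: bounds with explicit constants. *J. Algebra*, 2019.
19. P. Kleidman, M. Liebeck. *The Subgroup Structure of the Finite Classical Groups*. Cambridge, 1990.
20. M. Liebeck, C. Praeger, J. Saxl. On the O'Nan–Scott theorem for finite primitive permutation groups. *J. Austral. Math. Soc.*, 1988.
21. C. Praeger, J. Saxl. On the orders of primitive permutation groups. *Bull. London Math. Soc.*, 1980.
22. A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.
23. J. Hartford, D. Graham, K. Leyton-Brown, S. Ravanbakhsh. Deep models of interactions across sets. ICML, 2018.

## Appendix A: Proof of Theorem 4.1

The upper bounds follow from (1) and [18]. For the lower bounds, we apply Claim 1 to two families of groups, and then show that these families account for all large primitive groups.

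A group $T$ is *quasisimple* if it is perfect and $T/Z(T)$ is simple. We call it *alternating* if this quotient is alternating. We use the following standard facts; for the first three, see [19, Chapter 5].

**(F1)** A nonabelian simple group $S$ has $|\mathrm{Out}\,S|\le C\log|S|$ and $|\mathrm{Aut}\,S|\le|S|^2$.

**(F2)** Fix $d_0$, and let $T\le\mathrm{Sym}(\Delta)$ be quasisimple and not alternating. Either $|T|\le|\Delta|^{C(d_0)}$, or there is a homomorphism $\mathrm{SL}_{2d}(q)\to T$ with central kernel, where $d\ge d_0$ and $|T|\le q^{25d^2}$.

Indeed, a group of bounded Lie rank over $\mathbb F_q$ has order $q^{O(1)}$, and its proper subgroups have index $\Omega(q)$. A group of large rank is a central quotient of a special linear, special unitary, symplectic or spin group, of natural dimension $\ell$ and order at most $q^{\ell^2}$. A Levi subgroup of the latter contains $\mathrm{SL}_{2d}(q)$ with $d=\lfloor\ell/4\rfloor-1\ge\ell/5$.

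**(F3)** For $m\ge9$, a nontrivial projective representation of $A_m$ over any field has dimension at least $m-2$.

**(F4)** Let $G$ be primitive. By the O'Nan–Scott theorem [20], either $G=V\rtimes H$ acts on a vector space $V$ over $\mathbb F_p$, with $H$ irreducible, or $T^r\trianglelefteq G\le\mathrm{Aut}(T)\wr S_r$ for a nonabelian simple group $T$. In the second case, one of the following holds:

- $n\ge|T|^{r/2}$;
- $X=\Delta^r$ and $G\le J\wr S_r$ in product action, where $J$ is primitive on $\Delta$ and $T\le J\le\mathrm{Aut}(T)$.

**(F5)** A primitive subgroup of $S_m$ that does not contain $A_m$ has order at most $4^m$ [21].

### A.1 Groups of Lie Type

**Claim 2.** *Let $T\le\mathrm{Sym}(\Delta)$ be quasisimple and not alternating. Suppose that $X=\Delta^r$, that $G$ contains $T^r$ acting coordinatewise, and that $\log|G|\le(r\log|T|)^3$. Then $s(G)\ge|T|^{cr}$.*

*Proof.* If $|T|\le|\Delta|^C$, the bound $s(G)\ge n$ suffices. By (F2), we may therefore assume that $T$ contains a central quotient of $\mathrm{SL}_{2d}(q)$, with $d$ larger than a suitable absolute constant and $|T|\le q^{25d^2}$. Let $p$ be the characteristic.

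**Part 1: characters.** The matrices $\left(\begin{smallmatrix}I&A\\0&I\end{smallmatrix}\right)$, with $A$ of size $d\times d$, form an elementary abelian group $E_0$ that embeds in $T$. We identify its characters with $d\times d$ matrices $B$, through $A\mapsto\mathrm{Tr}_{\mathbb F_q/\mathbb F_p}\mathrm{tr}(B^\top A)$.

Block diagonal elements normalize $E_0$, and they multiply $B$ on either side by arbitrary elements of $\mathrm{SL}_d(q)$. For $\rho<d$, the matrices of rank $\rho$ form a single orbit. Also,
$$\text{a matrix of rank at least }\rho\text{ has an orbit of size at least }q^{(d-1)\rho},\tag{3}$$
because $\rho$ independent columns can be sent to any $\rho$ independent vectors.

Since $E_0$ acts nontrivially on $\Delta$, a matrix of some rank $\rho\ge1$ occurs in $\mathbb R^\Delta$. If $\rho>d/4$, then (3) gives $|\Delta|\ge|T|^c$ and we are done. So assume $\rho\le d/4$, and put $E=E_0^r$. Every $r$-tuple of matrices of rank $\rho$ occurs in $\mathbb R^X=(\mathbb R^\Delta)^{\otimes r}$.

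**Part 2: a random system.** Set
$$D=\lfloor d/(4\rho)\rfloor,\qquad M=\lfloor q^{dr/6}\rfloor.$$
Choose each coordinate of each of $\chi_1,\dots,\chi_M$ independently, in the form $YZ^\top$, where $Y,Z$ are independent uniform $d\times\rho$ matrices of full rank. Let $v_i\in\mathbb C^X$ be a nonzero vector of weight $\chi_i$.

Fix $\gamma$ with $|\gamma|=w\in[1,2D]$. In each coordinate, $\chi_\gamma$ equals $\mathbf Y\mathbf Z^\top$. Here $\mathbf Y$ concatenates the matrices $\gamma_iY_i$ and $\mathbf Z$ concatenates the $Z_i$, over the support of $\gamma$. Both have $w\rho\le d/2$ columns.

Reveal the columns one at a time. Call a column *redundant* if it lies in the span of the earlier columns of its concatenated matrix. Given the past, each column is uniform on a set of at least $q^d/2$ vectors, so it is redundant with probability at most $2q^{-d/2}$.

Put $R=w\rho r$. There are $2R$ columns over all coordinates. The probability that at least $R/2$ of them are redundant is at most
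$$2^{2R}(2q^{-d/2})^{R/2}\le q^{-dR/5}\le q^{-drw/5}.$$
There are at most $(Mq)^w$ vectors $\gamma$ with $|\gamma|=w$, and
$$\sum_{w\ge1}(Mq)^wq^{-drw/5}\le\sum_{w\ge1}q^{(1-dr/30)w}<1.$$
Hence some choice avoids all these events. For that choice, Sylvester's rank inequality shows that the ranks of the $r$ coordinates of $\chi_\gamma$ sum to more than $|\gamma|\rho r/2$, whenever $1\le|\gamma|\le2D$.

**Part 3: the obstruction.** The rank bound gives condition (a) of Claim 1. Condition (b) holds because, for large $d$,
$$\log|G|\le(25rd^2\log q)^3<M.$$
A middle character has total rank greater than $dr/8$, and rank at most $d/2$ in each coordinate. By (2) and (3),
$$s(G)\ge q^{(d-1)dr/8}\ge|T|^{r/400}.\qquad∎$$

### A.2 Actions on Subsets

**Claim 3.** *Let $\Delta$ consist of the $j$-subsets of $[m]$, with $1\le j\le m/2$. Let $A_m^r\le G\le S_m\wr S_r$ act on $X=\Delta^r$. Unless $j=r=1$ and $G=S_m$, we have $s(G)\ge2^{cmr}$ and $k(G)\ge cm/j$.*

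*Proof.* Since $s(G)\ge2^r$ and $k(G)\ge1$, we may assume that $m$ is large. We use the fact that a character occurring in $\mathbb R^{X^i}$ vanishes on the stabilizer in $E$ of some $i$-tuple. Any tuple at which a weight vector is nonzero will do.

**Part 1: $j=r=1$.** Here $G=A_m$. Put $M=\lfloor m/2\rfloor$ and $D=\lfloor M/3\rfloor$. Let $E$ consist of the even products of the transpositions $\tau_i=(2i-1\;\;2i)$. Let $v_i=\delta_{2i-1}-\delta_{2i}$, where $\delta_y$ is the indicator of $y$.

Then $\chi_\gamma=0$ only for constant $\gamma$, which gives (a). The only permutation that negates $v_1$ and fixes the other $v_i$ is the odd permutation $\tau_1$, which gives (b).

A middle character has $M/3<|\gamma|\le2M/3$. Permuting the pairs while preserving the order within them is even and normalizes $E$. So (2) gives $s(G)\ge2^{M/3-1}$. If $\chi_\gamma$ vanishes on the stabilizer of $k$ points, then $\gamma$ is constant outside $k$ indices. Hence $k(G)\ge M/3$.

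**Part 2: the construction for $jr\ge2$.** View a point of $X$ as a subset $z$ of $\Omega=[r]\times[m]$ with $j$ elements in each row. The group $G$ acts on $\Omega$ and sends rows to rows.

Repeated 2-lifts of $K_{3,3}$ give simple, connected, cubic bipartite Ramanujan graphs on $6\cdot2^i$ vertices [22]. In these graphs, every set $A$ of at most half the vertices has at least $\eta|A|$ outgoing edges, where $\eta=(3-2\sqrt2)/2$. Choose one with $N$ vertices, where $mr/16<N\le mr/8$.

Assign to the vertices disjoint *cells*, each consisting of four elements in one row. If $r\ge2$, use different rows for the two sides of the bipartition. Let $E$ be the product of the Klein four-groups of the cells.

The cell of a vertex $u$ splits into two pairs in three ways. Assign these splittings to the three edges at $u$. Let $\alpha_{u,e}\in\mathbb R^\Omega$ equal $+1$ and $-1$ on the two pairs assigned to $e$, and zero elsewhere. Choose the signs so that all three vectors equal $+1$ at a common element. Their entrywise product is then the indicator of the cell. Their weights are the three nonzero characters of its Klein group.

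For an edge $e=uw$, define
$$v_e(z)=\Big(\sum_{y\in z}\alpha_{u,e}(y)\Big)\Big(\sum_{y\in z}\alpha_{w,e}(y)\Big)=\sum_{\{y,y'\}\subseteq z}\Phi_e(y,y'),$$
where $\Phi_e(y,y')=\alpha_{u,e}(y)\alpha_{w,e}(y')+\alpha_{u,e}(y')\alpha_{w,e}(y)$. The weight $\chi_e$ of $v_e$ is the sum of the weights of $\alpha_{u,e}$ and $\alpha_{w,e}$.

**Part 3: condition (b).** Let $\Phi$ be a function on pairs, supported within a set of at most 16 elements. If $r\ge2$, assume that it vanishes on pairs inside a row. We show that $\Phi=0$ if its sum over the pairs of $z$ is zero for every $z\in X$.

Take distinct $y,y'$, in different rows if $r\ge2$. Choose two further distinct elements $\bar y,\bar y'$ in the respective rows, outside the supporting set. Choose $z$ containing $y,y'$ and avoiding $\bar y,\bar y'$. Form four sets by optionally replacing $y$ with $\bar y$ and $y'$ with $\bar y'$. The alternating sum of the four pair sums equals $\Phi(y,y')$, which is therefore zero.

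It follows that $v_e\ne0$, and that $gv_e=\pm v_e$ implies $g\Phi_e=\pm\Phi_e$ with the same sign.

Now suppose that $gv_e=(-1)^{t_e}v_e$ for all $e$. Then $g$ preserves the union of the two cells of each edge. Intersecting two such unions shows that it preserves each cell. Hence $g\alpha_{u,e}=\theta_{u,e}\alpha_{u,e}$, for signs satisfying $\theta_{u,e}\theta_{w,e}=(-1)^{t_e}$.

The three signs at a vertex multiply to $1$, since $g$ fixes the indicator of its cell. So $\sum_e t_e$ is even, and any $t^*$ with odd sum gives (b).

**Part 4: middle characters.** View $\gamma$ as a subset of the $3N/2$ edges, and put $D=N/2$. Call a vertex *full*, *empty* or *mixed* if all, none or only some of its edges lie in $\gamma$. The character $\chi_\gamma$ is nonzero exactly on the cells of mixed vertices. Connectedness gives (a).

Let $D<|\gamma|\le2D$. Counting ends of edges shows that at most $2N/3$ vertices are full and at most $2N/3$ are empty. If fewer than $N/6$ are mixed, each of the other two classes has more than $N/6$ vertices. The smaller of them has at least $\eta N/6$ outgoing edges, all ending at mixed vertices. In either case, at least $\eta N/18$ vertices are mixed.

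A 3-cycle in a cell lies in $G$, normalizes $E$, and permutes the three nonzero characters of that cell transitively. Thus (2) gives $s(G)\ge3^{\eta N/18}$. A tuple of $k$ points of $X$ meets at most $kjr$ cells and is fixed by the Klein groups of all other cells. Thus $k(G)\,jr\ge\eta N/18$. ∎

### A.3 Large Primitive Groups

**Claim 4.** *A permutation group of degree $h$ with $o$ orbits has reduced order at most $16^{h-o}$.*

*Proof.* Reduced order is multiplicative in extensions. We induct on $h$, the case $h=1$ being trivial.

For an intransitive group, apply induction to its action on one orbit and to the kernel acting on the other points. For a transitive group with a system of $l$ blocks, $1<l<h$, the action on blocks contributes at most $16^{l-1}$. Its kernel contributes at most $16^{h-l}$ by the intransitive case. A primitive group has reduced order at most $4^h\le16^{h-1}$, by (F5) or, if it contains $A_h$, by definition. ∎

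An irreducible linear group is called *primitive* if it permutes the summands of no nontrivial direct sum decomposition. The next claim is a weak form of results in [17], and we include a proof.

**Claim 5.** *Let $J\le\mathrm{GL}(W)$ be irreducible and primitive over $\mathbb F_p$, and put $\nu=|W|$. Either $|J|\le\nu^C$, or $J$ has a normal quasisimple subgroup $S$ with $|J:S|\le\nu^C$ and $|Z(S)|<\nu$.*

*Proof.* By Clifford's theorem, every normal subgroup acts homogeneously on $W$. So an abelian normal subgroup spans a field, and is cyclic of order less than $\nu$.

Let $Z$ be a maximal abelian normal subgroup, $F$ its field, and $J^0=C_J(Z)$. Then $|J:J^0|\le|\mathrm{Aut}\,F|\le\log\nu$. By maximality, every characteristic abelian subgroup of $J^0$ lies in $Z$.

Let $R$ be the Fitting subgroup of $J^0$. Its center is $Z$. Its class is at most two, since otherwise the second-last nontrivial term of its lower central series would be abelian and noncentral. Representatives of $R/Z$ are therefore eigenvectors, with distinct characters, for the conjugation action of $R$ on $\mathrm{End}_F(W)$. Hence $f=|R:Z|\le(\log\nu)^2$. At most $f^{1+\log f}\le\nu^C$ automorphisms of $R$ fix $Z$ pointwise.

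Let $S_1,\dots,S_l$ be the components of $J^0$, that is, its subnormal quasisimple subgroups. The generalized Fitting subgroup $RS_1\cdots S_l$ contains its centralizer in $J^0$, which therefore equals $Z$. Consequently,
$$|J|\le\nu^C\,l!\prod_i|\mathrm{Aut}\,S_i|.$$
If $l=0$, we are done.

Otherwise, take an irreducible submodule of $W$ for $S_1\cdots S_l$. It is faithful by homogeneity. Over its endomorphism field $F'$, it is a tensor product of modules for the $S_i$, of dimensions $d_1\ge\dots\ge d_l\ge2$ after renumbering. Thus $|S_i|\le|F'|^{d_i^2}$ and $|F'|^{d_1\cdots d_l}\le\nu$. Since
$$\sum_{i\ge2}d_i^2\le d_1\sum_{i\ge2}d_i\le d_1\cdots d_l,$$
we get $\prod_{i\ge2}|S_i|\le\nu$. We also have $2^l\le\log\nu$ and $\log|S_1|\le(\log\nu)^2$.

An automorphism of a quasisimple group is determined by its action on the simple quotient. So (F1) gives $|J|\le\nu^C|S_1|$. If $|S_1|\le\nu$, the first alternative holds. Otherwise $S_1$ is the only component of its order, so it is normal in $J$, and so is its center. ∎

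**Claim 6.** *For every primitive group $G$, we can write $X=\Delta^r$ and find $T\le\mathrm{Sym}(\Delta)$ such that $G$ contains $T^r$ acting coordinatewise,*
$$\|G\|\le n^C\|T\|^r,\qquad|G|\le n^{C\lambda}|T|^r,\tag{4}$$
*and one of the following holds:*

*(i) $T=1$;*

*(ii) $T$ is quasisimple and not alternating;*

*(iii) $T=A_m$ is a composition factor of $G$, the set $\Delta$ consists of the $j$-subsets of $[m]$ with $j\le m/2$, and $G\le S_m\wr S_r$.*

*Proof.* We will choose $T$ so that the composition factors of $T^r$ are among those of $G$, and the remaining factors have total reduced order at most $n^C$. Any $A_m$ among the remaining factors then has $m\le\min\{a,C\log n+1\}$. This gives both inequalities in (4). In particular, whenever $\|G\|\le n^C$, we may take $T=1$.

**Part 1: the non-affine case.** Use the notation of (F4), and note that $r\le\log n$. By Claim 4, the action on the $r$ simple factors has reduced order at most $n^4$. If $n\ge|T|^{r/2}$, then $|\mathrm{Aut}\,T|^r\le n^4$, and we obtain (i).

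Otherwise $X=\Delta^r$. Since $\log|T|\le|\Delta|\log|\Delta|$, (F1) gives $|\mathrm{Out}\,T|^r\le n^C$. Hence $\|G/T^r\|\le n^C$. If $T$ is not alternating, we obtain (ii).

Let $T=A_m$. Bounded $m$ gives (i), so assume that $m$ is large and $J\le S_m$. A point stabilizer of $J$ on $\Delta$ is a maximal subgroup. If it is intransitive on $[m]$, we obtain (iii).

If it is transitive, then $|\Delta|\ge2^{m/4}$. For a primitive stabilizer, this follows from (F5). For a stabilizer with $l\ge2$ blocks of size $u\ge2$, the index is at least the number of such partitions, which is
$$\prod_{i=2}^l\binom{iu-1}{u-1}\ge2^{(l-1)(u-1)}\ge2^{m/4}.$$
Hence $\|T\|^r\le n^4$, and we obtain (i).

**Part 2: the affine case.** Let $G=V\rtimes H$. Choose a decomposition $V=V_1\oplus\dots\oplus V_h$ permuted by $H$, with $h$ maximal. The summands are permuted transitively. The group $J_i$ induced on $V_i$ by its stabilizer is irreducible and primitive.

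Let $K$ be the kernel of the action on summands. Since $h\le\log n$, Claim 4 gives $\|H/K\|\le n^4$. If $|J_1|\le|V_1|^C$, then $|K|\le n^C$, and we obtain (i).

Otherwise, take $S_1\trianglelefteq J_1$ from Claim 5, and transport it by $H$ to subgroups $S_i\trianglelefteq J_i$. Put
$$N=K\cap\prod_iS_i,\qquad Z=\prod_iZ(S_i).$$
Then $N\trianglelefteq H$, $|K:N|\le n^C$ and $|Z|\le n$. The projection of $N$ to $S_i$ is normal in $S_i$. So either all projections are central, which gives (i), or all are onto.

In the latter case, $NZ/Z$ is a subdirect product of nonabelian simple groups. By Scott's lemma, it is a direct product of diagonal simple subgroups $D_1,\dots,D_r$, whose supports $I_1,\dots,I_r$ partition $[h]$. The group $H$ permutes the $D_l$ transitively.

Let $T_l$ be the derived subgroup of the preimage of $D_l$ in $N$. It is quasisimple. It acts trivially on $V_i$ for $i\notin I_l$, because the preimage acts there as an abelian group. Put $\Delta_l=\bigoplus_{i\in I_l}V_i$.

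Identifying the pairs $(T_l,\Delta_l)$ by elements of $H$ gives $X=\Delta^r$, with $T^r$ acting coordinatewise. This subgroup is normal in $N$, of index at most $|Z|\le n$. The remaining composition factors of $G$ are those of $V$, $H/K$, $K/N$ and $N/T^r$. They have total reduced order at most $n^C$.

If $T$ is not alternating, we obtain (ii). If it is alternating, (F3) gives $\|T\|\le|\Delta|^C$, and we obtain (i). ∎

### A.4 Completing the Proof

Apply Claim 6 to $G\ne S_n$.

**Case (i).** Both lower bounds follow from (4), since $s(G)\ge n$ and $k(G)\ge1$.

**Case (ii).** We first show that $|T|^r\le s(G)^C$. Put $y=r\log|T|$. If $y\le\log n$ or $y$ is bounded, this follows from $s(G)\ge n$. Otherwise, (4) gives
$$\log|G|\le Cy(1+\log y)\le y^3,$$
and Claim 2 applies. Now (4) and (1) yield $\|G\|\le s(G)^C$ and
$$\beta\le C\lambda+Ck(G)\le C\lambda k(G).$$

**Case (iii).** Claim 3 applies because $G\ne S_n$. It gives $\|T\|^r\le s(G)^C$, and hence $\|G\|\le s(G)^C$. Since $|\Delta|\ge(m/j)^j$, it also gives
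$$\beta\le C\lambda+\frac mj\cdot\frac{\log m}{\log(m/j)}\le C\lambda+Ck(G)\frac{\log m}{\log(m/j)}.$$
If $j\le\sqrt m$, the last ratio is at most $2$. If $j>\sqrt m$, then $\log n\ge j>\sqrt m$ and $a\ge m$, so the ratio is at most $\log m\le2\lambda$. In both cases, $\beta\le C\lambda k(G)$. ∎

## Appendix B: Proofs of Theorems 4.2 and 4.3

**Claim 7.** *Let $K\le G$ act on a set $Y$ with $2\le|Y|\le n$, inducing the permutation group $\bar K$. Suppose that for any $y,y'\in\mathbb R^Y$ in different $K$-orbits, some affine $K$-equivariant map $\iota:\mathbb R^Y\to\mathbb R^X$ sends them to different $G$-orbits. Then $s(\bar K)\le s(G)$.*

*Proof.* Compose $\iota$ with a separating $G$-network of size at most $s(G)$. Every resulting feature is fixed by the kernel $N$ of $K\to\bar K$, so we may restrict all layers to the $N$-fixed subspaces.

The fixed subspace of $\mathbb R^Z$ is the space of functions on the $N$-orbits of $Z$. Entrywise nonlinearities therefore remain entrywise. Restriction does not increase the dimensions of irreducible constituents, and $|Y|\le s(G)$. We obtain a separating $\bar K$-network of size at most $s(G)$. ∎

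### B.1 Proof of Theorem 4.2

**Part 1: lower bounds.** Let $K$ be the stabilizer of $B_i$, and let $Y$ be the set of translates of $B_{i-1}$ inside $B_i$. Given $y,y'\in\mathbb R^Y$, let $\iota$ broadcast each entry over its sub-block, and fill $X\setminus B_i$ with a constant absent from both vectors. An element of $G$ taking $\iota(y)$ to $\iota(y')$ must lie in $K$. So Claim 7 gives $s(G_i)\le s(G)$.

With Theorem 4.1, this proves (a). Applied to $\widehat G$, it proves the lower bound on size in (b).

For tensor order, it suffices to treat $K\wr H$ acting on $X=P\times Q$, where $H$ acts on $P$ and $K$ on $Q$. Use the same maps $\iota$, and restrict a separating MLP to the top subgroup $H$ or to the copy of $K$ on one fiber. As an $H$-set, $X^i$ is a union of copies of $P^i$. As a $K$-set, it is a union of copies of sets $Q^{i'}$ with $i'\le i$. So the order does not increase, and $k(K\wr H)\ge\max\{k(K),k(H)\}$.

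**Part 2: upper bounds.** Let $x,x'\in\mathbb R^{P\times Q}$ lie in different orbits. Their fibers represent finitely many $K$-orbits. A generic linear combination of separating networks gives a $K$-network $f$ with distinct values on these orbits.

The vectors $(f(x_p))_{p\in P}$ and $(f(x'_p))_{p\in P}$ lie in different $H$-orbits. Otherwise an element of $H$ would match the fibers up to $K$, and $x,x'$ would be equivalent. So an $H$-network separates these two vectors.

Running $f$ on all fibers replaces each feature space $U$ by $U^P$, which is a representation of $K\wr H$. The $H$-network is equivariant through the quotient map. Hence
$$s(K\wr H)\le\max\{|P|\,s(K),\ s(H)\}.$$
For MLPs, $P\times Q^i$ is an invariant subset of $X^i$ for $i\ge1$, and $P^i$ is a quotient of $X^i$. All features can therefore be stored by padding with zeros or broadcasting, and recovered by restriction or pooling. Thus $k(K\wr H)\le\max\{k(K),k(H)\}$. Induction on the number of levels proves (b). ∎

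### B.2 Proof of Theorem 4.3

Let $T$ be a composition factor that is not alternating. Since $s(G)\ge n$, we may assume that $|T|>n$. Then $T$ is nonabelian.

Passing to a point stabilizer $G_z$ does not increase $s$. To see this, apply Claim 7 with $\iota(y)=y+\tau\delta_z$, where $\tau$ is large enough that $z$ carries the unique maximum of both inputs. We may therefore assume that $T$ is a composition factor of $G$, but not of $G_z$ for some $z\in X$.

Choose a chief factor isomorphic to $T^r$, and let $N$ be its centralizer in $G$. The group $\bar G=G/N$ embeds in $\mathrm{Aut}(T)\wr S_r$ and has a unique minimal normal subgroup $T_1\times\dots\times T_r$. It acts on the set $Y$ of $N$-orbits in $X$. The stabilizer of $\bar z=Nz$ is a quotient of $G_z$, so it has no composition factor $T$.

Put $M_i=T_1\times\dots\times T_i$. Suppose that $M_i\bar z=M_{i-1}\bar z$. Then the stabilizer of $\bar z$ in $M_i$ maps onto $T_i$. This stabilizer is subnormal in $\bar G_{\bar z}$, which is a contradiction.

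The orbit of $\bar z$ therefore at least doubles at each step. It follows that $r\le\log n<\log|T|$. It also follows that the unique minimal normal subgroup acts nontrivially, so $\bar G$ is faithful on $Y$. By (F1),
$$\log|\bar G|\le2r\log|T|+r\log r\le(\log|T|)^3.$$
Claim 2, applied with one coordinate to $T_1\le\mathrm{Sym}(Y)$, gives $s(\bar G)\ge|T|^c$. Finally, Claim 7 with the inclusion $\mathbb R^Y\subseteq\mathbb R^X$ gives $s(G)\ge s(\bar G)$. ∎
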